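\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath, amsfonts, amssymb, amsthm, bm, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cmin}{c^{\text{min}}}
\newcommand{\sopt}{\bm{s}^{\text{opt},t}}

\begin{document}

\title{A Second-Moment Proof of the Regret Bound for Context-Aware Online Client Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Hierarchical Federated Learning (HFL), an operator with a limited budget must learn which clients are likely to return their updates on time. Qu et al.\ proposed the Context-aware Online Client Selection (COCS) policy for this task and bounded its regret over $T$ rounds by $O(T^{\frac{2\alpha+2}{3\alpha+2}}\log T)$, where $\alpha$ is a H\"older exponent. Their proof classifies the feasible decisions and estimates the probability of choosing each bad one. In this paper, we give a short proof whose probabilistic core is a one-line variance computation. It uses no tail inequality, no union bound and no classification of decisions. For the same policy and parameters, the resulting bound is at most the original one term by term, and the term that counts subsets of clients disappears. The same computation shows that the logarithm can be dropped from the exploration schedule, and with it from the regret.
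\end{abstract}

\section{Introduction}\label{Sec:Introduction}
Federated Learning trains a shared model on data that remain on the clients' devices. In Hierarchical Federated Learning (HFL), clients report to nearby Edge Servers (ESs), and updates that miss a deadline are discarded. The Network Operator (NO) pays every client it selects, so it needs to learn how the chance of a timely update depends on the observed channel and computing conditions. Qu, Duan, Chen, Xu, Lu and Liu \cite{qu2021} treat this as a Contextual Combinatorial Multi-Armed Bandit (CC-MAB) problem. Their main result \cite[Theorems~1 and~2]{qu2021} is an explicit sublinear regret bound for a policy called Context-aware Online Client Selection (COCS).

COCS partitions the context space and keeps a sample mean for each client-ES pair in each part. It acts greedily whenever all the relevant means have more than $K(t)$ samples. One expects such a mean to have noise of order $K(t)^{-1/2}$. The difficulty is that both the number of samples and the contexts at which they were taken depend on earlier outcomes. The usual formula for the variance of a mean therefore does not apply.

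We handle this dependence with a single potential. Let $C$ be the number of samples, $Y$ the sum of their centered values, and $k=K(t)$ the threshold. The quantity
\begin{equation*}
    V=\frac{4Y^2}{(C+k)^2}+\frac{1}{C+k}
\end{equation*}
starts at $1/k$ and does not increase in expectation, whether or not a sample is taken. Once $C>k$, it is at least the squared noise $(Y/C)^2$. The rest of the proof is counting and the triangle inequality. Our contributions are the following.

1) We prove Theorems~1 and~2 of \cite{qu2021} from first principles, for every horizon and with their explicit constants. The complete argument is in Appendices~\ref{App:explore}--\ref{App:main}.

2) The argument applies to general thresholds $K(t)$. It removes an additive term that can be exponential in the number of clients, and it gives regret $O(T^{\frac{2\alpha+2}{3\alpha+2}})$ when the logarithm is omitted from $K(t)$.

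3) We add two supplements, on which the main proof does not depend. One treats contexts that react to the policy, and the other treats the square-root utility of non-convex HFL.

Section~\ref{Sec:Related} discusses earlier proofs and the origin of our tools. Section~\ref{Sec:System} fixes the model. Section~\ref{Sec:COCS} recalls the policy and states the main results. Section~\ref{Sec:Extension} considers non-convex HFL, and Section~\ref{Sec:Conclusion} concludes.

\section{Related Work}\label{Sec:Related}
Three bodies of work bear on our proof: analyses of threshold-based exploration, clean-event arguments, and second-moment inequalities for martingales.

Policies that explore a partition of the context space up to a threshold appear in \cite{tekin2015, muller2017, chen2018, yang2019}, and \cite{qu2021} follows the analysis developed in this line. It separates feasible decisions into suboptimal and near-optimal ones. The selection of each suboptimal decision is covered by three events. Two are bounded by the Chernoff-Hoeffding inequality, and the third is excluded by a condition on auxiliary parameters $H(t)$, $A$ and $\theta$. These bounds are summed over decisions, and near-optimal decisions are treated separately. From this work we keep the split into exploration and exploitation and the count of exploration rounds. We replace the whole exploitation analysis. Nika et al.\ \cite{nika2020} study a related model with upper confidence bounds and adaptive partitions, but their guarantee concerns a different policy.

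The simplest existing alternative that we know is the clean-event method \cite[Chapter~1]{slivkins2019}. One shows that all estimates are accurate with high probability, and bounds the loss of a greedy choice by the estimation errors. We use this last, standard comparison. Applied to COCS, the rest of the method requires an exponential inequality for martingales, a way to handle the random sample size (such as a union bound over its values), and an accounting of the failure event. The potential $V$ takes the place of all three steps.

The idea behind $V$ is classical. Dividing a squared martingale by a growing normalizer and summing the weighted variances underlies the inequalities of H\'ajek and R\'enyi \cite{hajek1955} and Chow \cite{chow1960}. Adding the remaining variance to obtain a supermartingale is in the spirit of Robbins and Siegmund \cite{robbins1971}. Shin et al.\ \cite{shin2019} study the risk of bandit sample means under more general forms of adaptivity. We do not claim a new martingale inequality. Our contribution is to reduce the COCS theorem to one elementary instance of this idea, which we prove directly.

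\section{System Model and Problem Formulation}\label{Sec:System}
\subsection{Cost and Utility of Client Selection}
We use the model of \cite{qu2021}, with $N$ clients, $M$ ESs and a budget $B$ per ES in each round. Client $n$ costs $c_n^t\geq\cmin>0$ in round $t$. We assume $B\geq\cmin$, since otherwise nothing can be selected and the regret is zero.

A client-ES pair $a=(n,m)$ is \textit{available} in round $t$ if $n$ is within reach of $m$ and $c_n^t\leq B$. Let $\mathcal{A}^t$ be the set of available pairs, so that $|\mathcal{A}^t|\leq NM$. A decision $\bm{s}\subseteq\mathcal{A}^t$ is \textit{feasible} if it uses each client at most once and costs at most $B$ at each ES. The utility of $\bm{s}$ at a real vector $\bm{x}$ is
\begin{equation}\label{Eq:utility}
    \mu(\bm{s};\bm{x})=\frac{1}{M}\sum_{a\in\bm{s}}x_a .
\end{equation}
If $\bm{s}$ is feasible and all $x_a\in[0,1]$, then
\begin{equation*}
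    0\leq\mu(\bm{s};\bm{x})\leq U\triangleq\min\{N/M,\;B/\cmin\}.
\end{equation*}

\subsection{Contexts and Participation}
In round $t$, NO sees a context $\phi_a^t\in\Phi=[0,1]^2$ for each $a\in\mathcal{A}^t$ and makes a feasible decision $\bm{s}^t$. For each $a\in\bm{s}^t$, it then observes the indicator $X_a^t\in\{0,1\}$ of a timely update. Let $\mathcal{F}_t$ be the history up to and including the choice of $\bm{s}^t$, before the outcomes of round $t$. Participation is governed by unknown functions $p_a:\Phi\to[0,1]$:
\begin{equation}\label{Eq:model}
    \E[X_a^t\mid\mathcal{F}_t]=p_a^t\triangleq p_a(\phi_a^t).
\end{equation}
The conditional variance of $X_a^t$ is thus $p_a^t(1-p_a^t)\leq 1/4$. Outcomes within a round may be dependent.

As in the analysis of \cite[Appendix~B]{qu2021}, the sequence of connections, costs and contexts is arbitrary and is treated as fixed. A random exogenous sequence is covered by conditioning on it. Proposition~\ref{Prop:adaptive} covers sequences that depend on past decisions and outcomes.

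\section{Context-Aware Online Client Selection for Strongly Convex HFL}\label{Sec:COCS}
\subsection{Oracle Solution and Regret}
The Oracle knows $\bm{p}^t=(p_a^t)_{a\in\mathcal{A}^t}$ and selects a feasible maximizer $\sopt$ of $\mu(\cdot\,;\bm{p}^t)$. By Eq.~\eqref{Eq:model} and linearity, the expected regret is
\begin{equation*}
    \E[R(T)]=\sum_{t=1}^T\E\big[\mu(\sopt;\bm{X}^t)-\mu(\bm{s}^t;\bm{X}^t)\big]=\sum_{t=1}^T\E[r^t],
\end{equation*}
where $r^t\triangleq\mu(\sopt;\bm{p}^t)-\mu(\bm{s}^t;\bm{p}^t)\in[0,U]$.

\subsection{The COCS Policy}
COCS takes a positive integer $h_T$ and a deterministic non-decreasing threshold $K(t)\geq0$, with $K(2)>0$. It divides $\Phi$ into $h_T^2$ squares, called hypercubes, of side $1/h_T$. Let $l_a^t$ be the hypercube containing $\phi_a^t$.

The counter $C_a^t(l)$ is the number of rounds $u<t$ with $a\in\bm{s}^u$ and $l_a^u=l$. The estimate $\hat{p}_a^t$ is the average of $X_a^u$ over these rounds for $l=l_a^t$, or zero if there are none. An available pair is \textit{under-explored} if $C_a^t(l_a^t)\leq K(t)$. Each round falls into one of two phases.

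\textbf{Exploration Phase:} Some pair is under-explored. COCS selects as many under-explored pairs as it can, and may spend the remaining budget on other pairs. Any single available pair is feasible, so at least one under-explored pair is selected. This is the only property of the phase that we use. The count in \cite[Appendix~A]{qu2021} relies on it as well.

\textbf{Exploitation Phase:} No pair is under-explored. COCS selects a feasible maximizer of $\mu(\cdot\,;\hat{\bm{p}}^t)$, with ties broken arbitrarily.

Our counters record failures as well as successes, as in the update rule of \cite[Algorithm~1]{qu2021}. The prose accompanying that algorithm also requires timely reception in its definitions. We do not follow that wording, which would make every sample mean equal to one.

\subsection{Performance Analysis}
We work under the smoothness assumption of \cite{qu2021} throughout. Logarithms are natural.

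\begin{assumption}\label{Ass:holder}
(H\"older Condition.) There are $L,\alpha>0$ such that $|p_a(\phi)-p_a(\phi')|\leq L\|\phi-\phi'\|_2^\alpha$ for every pair $a$ and all $\phi,\phi'\in\Phi$.
\end{assumption}

A hypercube has diameter $\sqrt{2}/h_T$, so $p_a$ varies on it by at most
\begin{equation*}
    \Delta\triangleq L2^{\frac{\alpha}{2}}h_T^{-\alpha}.
\end{equation*}
Let $R_{\text{explore}}(T)$ and $R_{\text{exploit}}(T)$ be the sums of $r^t$ over the rounds $t\leq T$ of each phase.

\begin{lemma}\label{Lem:explore}
(Bound of $R_{\text{explore}}(T)$.) At most $NMh_T^2(K(T)+1)$ of the first $T$ rounds are exploration rounds. Hence $R_{\text{explore}}(T)\leq UNMh_T^2(K(T)+1)$.
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{App:explore}. \hfill$\Box$

The next lemma is where the potential is used.

\begin{lemma}\label{Lem:error}
(Bound of the estimation error.) For every $t\geq2$ and $a\in\mathcal{A}^t$,
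\begin{equation*}
    \E\Big[|\hat{p}_a^t-p_a^t|\,\mathbf{1}\{C_a^t(l_a^t)>K(t)\}\Big]\leq\Delta+K(t)^{-1/2}.
\end{equation*}
\end{lemma}

\begin{lemma}\label{Lem:exploit}
(Bound of $\E[R_{\text{exploit}}(T)]$.) We have $\E[R_{\text{exploit}}(T)]\leq N\sum_{t=2}^T\big(\Delta+K(t)^{-1/2}\big)$.
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{App:exploit} for both lemmas. \hfill$\Box$

Adding the two phases gives one term each for exploration, discretization and noise.

\begin{theorem}\label{The:general}
(Bound of $\E[R(T)]$.) For every $T\geq1$, COCS satisfies
\begin{equation}\label{Eq:general}
    \E[R(T)]\leq UNMh_T^2(K(T)+1)+NT\Delta+N\sum_{t=2}^TK(t)^{-1/2}.
\end{equation}
In particular, if $K(t)=t^z\log t$ and $h_T=\lceil T^\gamma\rceil$ with $0<z<1$ and $0<\gamma<\frac12$, then
\begin{equation}\label{Eq:power}
    \E[R(T)]\leq 4UNM\big(T^{z+2\gamma}\log T+T^{2\gamma}\big)+NL2^{\frac{\alpha}{2}}T^{1-\gamma\alpha}+2N\sum_{t=1}^Tt^{-z/2}.
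\end{equation}
\end{theorem}

\begin{theorem}\label{The:rate}
(Regret upper bound.) Let $z=\frac{2\alpha}{3\alpha+2}$, $\gamma=\frac{1}{3\alpha+2}$ and $\rho=\frac{2\alpha+2}{3\alpha+2}$. With $K(t)=t^z\log t$ and $h_T=\lceil T^\gamma\rceil$,
\begin{equation}\label{Eq:rate}
    \E[R(T)]\leq 4UNM\big(T^{\rho}\log T+T^{2\gamma}\big)+N\Big(L2^{\frac{\alpha}{2}}+\frac{2}{\rho}\Big)T^{\rho}.
\end{equation}
With $K(t)=t^z$ instead, the same bound holds with $\log T$ replaced by $1$.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{App:main} for both theorems. \hfill$\Box$

To compare these results with the original ones, put
\begin{equation*}
    Q=\frac{NMB}{\cmin},\qquad \Gamma=\frac{\pi^2}{3}\,Q\sum_{1\leq j\leq B/\cmin}\binom{N}{j}.
\end{equation*}
Theorem~1 of \cite{qu2021} uses the parameters of Eq.~\eqref{Eq:power} and an additional condition, which implies $2Qt^{-z/2}\leq At^\theta$ for all $t$. Here $A>0$ and $-1<\theta<0$; the restriction $\theta>-1$ is implicit there, and follows by letting $t\to\infty$. Its conclusion is
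\begin{equation}\label{Eq:old1}
    \E[R(T)]\leq 4NQ\big(T^{z+2\gamma}\log T+T^{2\gamma}\big)+\Gamma+3QL2^{\frac{\alpha}{2}}T^{1-\gamma\alpha}+\frac{A}{1+\theta}T^{1+\theta}.
\end{equation}
Theorem~2 of \cite{qu2021} uses the parameters of Eq.~\eqref{Eq:rate}, and its conclusion is
\begin{equation}\label{Eq:old2}
    \E[R(T)]\leq 4NQ\big(T^{\rho}\log T+T^{2\gamma}\big)+\Gamma+Q\Big(3L2^{\frac{\alpha}{2}}+\frac{2+L2^{\frac{\alpha}{2}}}{\rho}\Big)T^\rho .
\end{equation}

\begin{corollary}\label{Cor:original}
(The bounds of Qu et al.) Under their respective hypotheses, Eqs.~\eqref{Eq:old1} and~\eqref{Eq:old2} hold. They remain true when $\Gamma$ is deleted and the right-hand sides are divided by $M$.
\end{corollary}

\noindent\textit{Proof.} See Appendix~\ref{App:main}. \hfill$\Box$

Because of the spare factor $M$, the original bounds also hold for the utility without the normalization $1/M$ in Eq.~\eqref{Eq:utility}.

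Finally, one may allow the contexts to react to the history. The environment can then present whichever hypercube has the worst estimate, so the hypercubes must be controlled simultaneously. For this extension only, we use the standard exponential supermartingale and a union bound.

\begin{proposition}\label{Prop:adaptive}
(Reactive contexts.) Eqs.~\eqref{Eq:power} and~\eqref{Eq:rate} and Corollary~\ref{Cor:original} remain valid if the connections, costs and contexts of each round depend on earlier decisions and outcomes, provided Eq.~\eqref{Eq:model} holds.
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{App:adaptive}. \hfill$\Box$

\section{COCS for Non-convex HFL}\label{Sec:Extension}
For non-convex HFL, \cite{qu2021} takes the utility $\sqrt{\mu}$ and maximizes it approximately. Let $\delta\geq1$, and suppose that each exploitation decision satisfies
\begin{equation}\label{Eq:approx}
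    \sqrt{\mu(\bm{s}^t;\hat{\bm{p}}^t)}\geq\frac1\delta\sqrt{\mu(\bm{s};\hat{\bm{p}}^t)}\quad\text{for every feasible }\bm{s}.
\end{equation}
We measure the $\delta$-regret at the participation probabilities:
\begin{equation*}
    R^\delta(T)=\sum_{t=1}^T\Big(\frac1\delta\sqrt{\mu(\sopt;\bm{p}^t)}-\sqrt{\mu(\bm{s}^t;\bm{p}^t)}\Big).
\end{equation*}

\begin{theorem}\label{The:nonconvex}
($\delta$-regret upper bound.) Suppose that $\mu(\sopt;\bm{p}^t)\geq\nu>0$ for all $t$. With the parameters of Eq.~\eqref{Eq:rate},
\begin{equation*}
    \E[R^\delta(T)]\leq\frac{4\sqrt{U}NM}{\delta}\big(T^\rho\log T+T^{2\gamma}\big)+\frac{\delta N}{\sqrt{\nu}}\Big(L2^{\frac{\alpha}{2}}+\frac2\rho\Big)T^\rho .
\end{equation*}
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{App:nonconvex}. \hfill$\Box$

The constant $\nu$ enters because the square root is not Lipschitz at zero. The standing assumption in \cite[Section~III-C]{qu2021} that at least $Z\geq1$ updates arrive on time supplies $\nu=Z/M$.

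Since $\sqrt{U}\leq B/\cmin$, our leading term is at most the leading term $(4NQ/\delta)T^\rho\log T$ of \cite[Theorem~4]{qu2021}. On two points we follow the proof of that theorem rather than its printed statement. The statement has $K(t)=t^\rho\log t$, whereas the exploration bound in the proof corresponds to $t^z\log t$. The proof also replaces $\bm{X}^t$ by $\bm{p}^t$ inside the utility. We make no claim about the regret with $\bm{X}^t$ under the square root.

\section{Conclusion}\label{Sec:Conclusion}
The regret bound for COCS follows from three facts. Every exploration round advances a small counter. The loss of a greedy decision is at most the total estimation error. A mean with more than $K(t)$ samples contributes expected noise at most $K(t)^{-1/2}$, however the sampling adapts to the past. The last fact needs only a bound on the conditional variance, which explains why neither the number of feasible decisions nor a logarithm has to appear in the regret.

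\begin{thebibliography}{99}
\bibitem{qu2021} Z.~Qu, R.~Duan, L.~Chen, J.~Xu, Z.~Lu, and Y.~Liu, ``Context-aware online client selection for hierarchical federated learning,'' arXiv:2112.00925, 2021.

\bibitem{tekin2015} C.~Tekin and M.~van der Schaar, ``Distributed online learning via cooperative contextual bandits,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~14, pp.~3700--3714, 2015.

\bibitem{muller2017} S.~M\"uller, O.~Atan, M.~van der Schaar, and A.~Klein, ``Context-aware proactive content caching with service differentiation in wireless networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~16, no.~2, pp.~1024--1036, 2017.

\bibitem{chen2018} L.~Chen, J.~Xu, and Z.~Lu, ``Contextual combinatorial multi-armed bandits with volatile arms and submodular reward,'' in \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem{yang2019} C.-S.~Yang, R.~Pedarsani, and A.~S.~Avestimehr, ``Edge computing in the dark: Leveraging contextual-combinatorial bandit and coded computing,'' arXiv:1912.09512, 2019.

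\bibitem{nika2020} A.~Nika, S.~Elahi, and C.~Tekin, ``Contextual combinatorial volatile multi-armed bandit with adaptive discretization,'' in \emph{Proc. AISTATS}, PMLR vol.~108, pp.~1486--1496, 2020.

\bibitem{slivkins2019} A.~Slivkins, ``Introduction to multi-armed bandits,'' \emph{Found. Trends Mach. Learn.}, vol.~12, 2019, arXiv:1904.07272.

\bibitem{hajek1955} J.~H\'ajek and A.~R\'enyi, ``Generalization of an inequality of Kolmogorov,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~6, pp.~281--283, 1955.

\bibitem{chow1960} Y.~S.~Chow, ``A martingale inequality and the law of large numbers,'' \emph{Proc. Amer. Math. Soc.}, vol.~11, pp.~107--111, 1960.

\bibitem{robbins1971} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp.~233--257.

\bibitem{shin2019} J.~Shin, A.~Ramdas, and A.~Rinaldo, ``On the bias, risk and consistency of sample means in multi-armed bandits,'' arXiv:1902.00746, 2019.

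\bibitem{hoeffding1963} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{Lem:explore}}\label{App:explore}
\noindent\textit{Proof.} Each exploration round $t\leq T$ increments a counter whose value is at most $K(t)\leq K(T)$. Counters start at zero and never decrease, so this happens at most $K(T)+1$ times to each of the $NMh_T^2$ counters. Each round has $r^t\leq U$. \hfill$\Box$

\section{Proofs of Lemmas~\ref{Lem:error} and~\ref{Lem:exploit}}\label{App:exploit}
\noindent\textit{Proof of Lemma~\ref{Lem:error}.} Fix $t$ and $a$, and put $l=l_a^t$ and $k=K(t)>0$. Both are deterministic. Call $u$ a \textit{sampling round} if $a\in\bm{s}^u$ and $l_a^u=l$. This event belongs to $\mathcal{F}_u$. Let $C_u$ be the number of sampling rounds $v<u$, and let $Y_u$ be the sum of $X_a^v-p_a^v$ over those rounds. Define
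\begin{equation*}
    V_u=\frac{4Y_u^2}{(C_u+k)^2}+\frac{1}{C_u+k}.
\end{equation*}
If $u$ is not a sampling round, then $V_{u+1}=V_u$. Otherwise $C_{u+1}=C_u+1$, and $Y_{u+1}-Y_u$ has conditional mean zero and conditional variance at most $1/4$. With $x=C_u+k$, this gives
\begin{equation*}
    \E[V_{u+1}\mid\mathcal{F}_u]\leq\frac{4Y_u^2+1}{(x+1)^2}+\frac{1}{x+1}\leq\frac{4Y_u^2}{x^2}+\frac1x=V_u ,
\end{equation*}
because $\frac{1}{(x+1)^2}\leq\frac1x-\frac1{x+1}$. Hence $\E[V_t]\leq V_1=1/k$.

On the event $C_t>k$, the estimate $\hat{p}_a^t$ equals $Y_t/C_t$ plus an average of values of $p_a$ on $l$. Each of these values is within $\Delta$ of $p_a^t$. On this event, therefore,
\begin{equation}\label{Eq:split}
    |\hat{p}_a^t-p_a^t|\leq\Delta+\frac{|Y_t|}{C_t}\leq\Delta+\frac{2|Y_t|}{C_t+k}\leq\Delta+\sqrt{V_t}.
\end{equation}
The lemma follows from $\E[\sqrt{V_t}]\leq\sqrt{\E[V_t]}\leq k^{-1/2}$. \hfill$\Box$

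\medskip
\noindent\textit{Proof of Lemma~\ref{Lem:exploit}.} Let
\begin{equation*}
    e^t=\frac1M\sum_{a\in\mathcal{A}^t}|\hat{p}_a^t-p_a^t|\,\mathbf{1}\{C_a^t(l_a^t)>K(t)\}.
\end{equation*}
In an exploitation round, all the indicators equal one and $\mu(\bm{s}^t;\hat{\bm{p}}^t)\geq\mu(\sopt;\hat{\bm{p}}^t)$. Thus
\begin{equation*}
    r^t\leq\mu(\sopt;\bm{p}^t-\hat{\bm{p}}^t)-\mu(\bm{s}^t;\bm{p}^t-\hat{\bm{p}}^t)\leq e^t,
\end{equation*}
since each $p_a^t-\hat{p}_a^t$ has coefficient $0$ or $\pm1/M$ in the middle expression. The counters start at zero, so $e^1=0$. For $t\geq2$, Lemma~\ref{Lem:error} and $|\mathcal{A}^t|\leq NM$ give $\E[e^t]\leq N(\Delta+K(t)^{-1/2})$. Summing over $t$ proves the lemma. \hfill$\Box$

\section{Proofs of Theorems~\ref{The:general} and~\ref{The:rate} and Corollary~\ref{Cor:original}}\label{App:main}
\noindent\textit{Proof of Theorem~\ref{The:general}.} Eq.~\eqref{Eq:general} follows by adding Lemmas~\ref{Lem:explore} and~\ref{Lem:exploit}. For Eq.~\eqref{Eq:power}, use $T^\gamma\leq h_T\leq2T^\gamma$, and note that $K(t)^{-1/2}\leq2t^{-z/2}$ for $t\geq2$ because $\log2>1/4$. \hfill$\Box$

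\medskip
\noindent\textit{Proof of Theorem~\ref{The:rate}.} The parameters satisfy $z+2\gamma=1-\gamma\alpha=1-z/2=\rho$, and
\begin{equation*}
    \sum_{t=1}^Tt^{-z/2}\leq\int_0^Tx^{-z/2}\,dx=\frac{T^\rho}{\rho}.
\end{equation*}
Substitute into Eq.~\eqref{Eq:power}. For $K(t)=t^z$, substitute into Eq.~\eqref{Eq:general} in the same way. \hfill$\Box$

\medskip
\noindent\textit{Proof of Corollary~\ref{Cor:original}.} Since $U\leq N/M$ and $NM\leq Q$, we have $UNM\leq NQ/M$ and $N\leq Q/M$. These inequalities compare Eq.~\eqref{Eq:rate} with Eq.~\eqref{Eq:old2} term by term. They also compare the first two terms of Eq.~\eqref{Eq:power} with their counterparts in Eq.~\eqref{Eq:old1}. The remaining term satisfies
\begin{equation*}
    2N\sum_{t=1}^Tt^{-z/2}\leq\frac{A}{M}\sum_{t=1}^Tt^\theta\leq\frac{A}{M}\int_0^Tx^\theta\,dx=\frac1M\cdot\frac{A}{1+\theta}T^{1+\theta}.
\end{equation*}
The term $\Gamma$ has not been used. \hfill$\Box$

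\section{Proof of Proposition~\ref{Prop:adaptive}}\label{App:adaptive}
\noindent\textit{Proof.} Lemma~\ref{Lem:explore}, the bound $r^t\leq e^t$ in exploitation rounds, and the first inequality of Eq.~\eqref{Eq:split} hold on every sample path. It therefore suffices to show $\E[e^t]\leq N(\Delta+2t^{-z/2})$ for $t\geq2$ and $K(t)=t^z\log t$.

Fix $t$ and a pair $a$. Number the hypercubes in the order in which $a$ is first selected in them. Fewer than $t$ receive a number before round $t$. For a fixed $j<t$, call $u$ a sampling round if $a$ is selected in round $u$ with its context in hypercube number $j$. This event belongs to $\mathcal{F}_u$. Define $C_u$ and $Y_u$ as in Appendix~\ref{App:exploit}.

Hoeffding's lemma \cite{hoeffding1963} states that a centered random variable $\xi$ with values in an interval of length one satisfies $\E[\exp(\lambda\xi)]\leq\exp(\lambda^2/8)$ for all real $\lambda$. Applying it conditionally in each sampling round gives $\E[\exp(\lambda Y_t-\lambda^2C_t/8)]\leq1$. Take $\epsilon=\frac32t^{-z/2}$ and $\lambda=\pm4\epsilon$. By Markov's inequality,
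\begin{equation*}
    \mathbb{P}\{|Y_t|>\epsilon C_t,\ C_t>K(t)\}\leq2\exp(-2\epsilon^2K(t))=2t^{-9/2}.
\end{equation*}
The probability that this happens for some $j<t$ is at most $2t^{-7/2}$. Since $|Y_t|\leq C_t$ always holds, the expected contribution of $a$ to $Me^t$ is at most $\Delta+\epsilon+2t^{-7/2}\leq\Delta+2t^{-z/2}$. Summing over the $NM$ pairs gives the required bound. \hfill$\Box$

\section{Proof of Theorem~\ref{The:nonconvex}}\label{App:nonconvex}
\noindent\textit{Proof.} Put $x=\delta^{-2}\mu(\sopt;\bm{p}^t)$ and $y=\mu(\bm{s}^t;\bm{p}^t)$, so that round $t$ contributes $\sqrt{x}-\sqrt{y}$. An exploration round contributes at most $\sqrt{U}/\delta$. By Lemma~\ref{Lem:explore}, there are at most $4NM(T^\rho\log T+T^{2\gamma})$ such rounds.

In an exploitation round, squaring Eq.~\eqref{Eq:approx} with $\bm{s}=\sopt$ gives
\begin{equation*}
    x-y\leq\delta^{-2}\mu(\sopt;\bm{p}^t-\hat{\bm{p}}^t)-\mu(\bm{s}^t;\bm{p}^t-\hat{\bm{p}}^t)\leq e^t,
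\end{equation*}
because each $p_a^t-\hat{p}_a^t$ has a coefficient in $[-1/M,1/M]$. Since $x\geq\nu/\delta^2$,
\begin{equation*}
    \sqrt{x}-\sqrt{y}=\frac{x-y}{\sqrt{x}+\sqrt{y}}\leq\frac{\delta}{\sqrt{\nu}}\,e^t .
\end{equation*}
The proof of Lemma~\ref{Lem:error} does not depend on how decisions are made. As in Appendices~\ref{App:exploit} and~\ref{App:main}, it yields $\sum_{t=1}^T\E[e^t]\leq N(L2^{\frac{\alpha}{2}}+2/\rho)T^\rho$. Adding the two phases proves the theorem. \hfill$\Box$

\end{document}
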